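\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}

\title{Characterisation of Optimal Responses to Arbitrary Inputs\\ in the Bergman Minimal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bergman minimal model predicts plasma glucose concentration from insulin delivery and meals. We consider minimising the glucose peak subject to a fixed lower bound on the concentration. Earlier work characterises the best single rectangular pulse of insulin. We give a necessary and sufficient condition for an input to be optimal among \emph{all} inputs, with or without a limit on the delivery rate. The condition compares the order of the glucose extrema with the switching pattern of the input. We also show that, for every $N$, either $N$ full-rate pulses achieve the overall optimum or some best $N$-pulse response has $2N+1$ interlaced extrema. This gives an exact min--max formula for the number of pulses needed to keep glucose in a prescribed range. The results extend to non-linear cascade models of any order.
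\end{abstract}

\section{Introduction}

Insulin therapy for type 1 diabetes balances two risks. Too little insulin lets plasma glucose rise after a meal, while too much causes hypoglycaemia, and a dose cannot be withdrawn once it has been given. It is therefore natural to fix a floor $\lambda$ for the glucose concentration and to ask how low the peak can be made. The answer limits the performance of every controller, including an artificial pancreas. We study this question for the \emph{Bergman minimal model} \citep{berg05,kand09}, written as in \citet{tsg17}:
\begin{equation}\label{eq:model}
\begin{aligned}
\dot z&=-dz+dku, &\qquad \dot y&=-cy+cz,\\
\dot x&=-ax+aby, & \dot g&=-hg+w,
\end{aligned}
\qquad\qquad h=x+G,\quad w=r+E.
\end{equation}
Here:
\begin{itemize}
\item $u$ is the insulin delivery rate, $z$ and $y$ are the subcutaneous and plasma insulin concentrations, and $x$ is the insulin effectiveness;
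\item $g$ is the plasma glucose concentration and $r$ is the rate of glucose absorption from meals;
\item $a,b,c,d,k,E$ and $G$ are positive constants.
\end{itemize}

The main result of \citet[Theorem 20]{tsg17} concerns one rectangular pulse of fixed duration, added to a basal rate. It says that the pulse is optimal among such pulses precisely when the response has a maximum between two minima, or a minimum between two equal maxima. For $N$ pulses the same paper gives a sufficient condition, namely $2N+1$ interlaced extrema, and notes that the converse can fail. It leaves open the cases of arbitrary bounded inputs and of other models, and the least number of pulses needed to reach the lowest peak.

\citet{ts17} extended the single-pulse characterisation to pulses of free duration. \citet{tsm22} treated a single pulse of prescribed total dose, and asked what happens when the basal rate may be lowered. General inputs are considered by \citet{good15,good18}. They identify situations, roughly those in which the peak precedes the trough, where an impulse at the earliest permitted time is optimal.

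We remove the restrictions on the form of the input and on the shape of the response.
\begin{itemize}
\item Theorem \ref{thm:main} is a necessary and sufficient condition for an arbitrary input to be optimal among all inputs. On some window of time the input must consist of full-rate pulses and pauses, matched in order by maxima and minima of the response. Four additional extrema are needed if the window does not start at time $0$. Impulses are allowed when the rate is unlimited, and on a finite horizon the basal rate may be lowered or suspended.
\item Theorem \ref{thm:pulses} gives a converse to the interlacing condition for $N$ full-rate pulses. Unless $N$ pulses already achieve the overall optimum, some best $N$-pulse response has $2N+1$ interlaced extrema.
\item Theorem \ref{thm:count} determines the least number of such pulses that keep $g$ in an achievable range $[\lambda,\gamma]$. It equals the greatest number of excursions above $\gamma$, separated by visits to $\lambda$, that any input can produce.
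\end{itemize}

The closest mathematical precedents are in linear approximation theory. Sattes characterised best uniform approximation by functions with a bounded derivative of given order through alternation on a subinterval; see \citet[Theorem 1.1]{pink81}. Condition (ii) of Definition \ref{def:cert} below is the analogue of his condition. \citet{brow89} studied the corresponding problem for $n$-convex functions. \citet{pink81} and \citet{davy97} obtained alternation theorems for strictly variation diminishing kernels, including classes with boundedly many switches. These results do not cover \eqref{eq:model}: the response is non-linear in the input, and its linearisation has a causal kernel which is not strictly totally positive.

Our tools are classical. We count sign changes by Rolle's theorem \citep{karl68}, applied to the difference of two trajectories as in the theory of totally positive differential systems \citep{marg19}. We also use Markov's moment theorem \citep{krei77} and Brouwer's fixed point theorem. Obtaining equioscillation by a topological argument is a familiar idea from the theory of $n$-widths \citep{pink85}.

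\section{Outline and Notation}

Section \ref{sec:prelim} sets up the problem and shows how sign changes pass through the model. Section \ref{sec:opt} characterises the optimal inputs, and Section \ref{sec:mult} treats inputs with a limited number of pulses. Section \ref{sec:other} extends the results to other models, and Section \ref{sec:ex} gives an exact example.

\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{rcl}
\toprule
$\bar u,\ \bar h,\ \bar g$ & -- & the basal rate and the steady-state values of $h$ and $g$\\
$\underline u,\ v,\ U$ & -- & the lowest permitted rate, the input $u-\underline u$, and the limit on $v$\\
$x_v,\ h_v,\ g_v$ & -- & the responses to $v$; in particular $g_0$ is the response to $v=0$\\
$\lambda,\ \gamma(v),\ \gamma^*$ & -- & the floor, the peak of $g_v$, and the optimal peak\\
$T,\ W,\ \Gamma$ & -- & the horizon, $\sup w$, and $W/G$\\
$\Omega_N$ & -- & the word $-+-\cdots+-$ of length $2N+1$\\
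$P_N$ & -- & the inputs made of at most $N$ full-rate pulses\\
$B<B'$ & -- & every point of the set $B$ precedes every point of $B'$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries, Assumptions and Constraints}\label{sec:prelim}

\subsection*{Assumptions}

The function $r$ is non-negative, bounded and measurable. The system starts in the steady state of a basal rate $\bar u\ge0$:
\[
z(0)=y(0)=k\bar u,\qquad x(0)=bk\bar u,\qquad g(0)=\bar g:=E/\bar h,\qquad \bar h:=G+bk\bar u .
\]
We fix a floor $\lambda\in(0,\bar g)$ and write $u=\underline u+v$ with $\underline u$ constant. We work in either of two settings:
\begin{itemize}
\item the time interval is $[0,T]$ with $T<\infty$, and $0\le\underline u\le\bar u$;
\item the time interval is $[0,\infty)$, in which case we put $T=\infty$ and assume that $\underline u=\bar u$ and $r(t)\to0$.
\end{itemize}
Fix $U\in(0,\infty]$. If $U<\infty$, an \emph{input} is a measurable function $v:[0,T)\to[0,U]$, which we identify with the measure $v\,dt$. If $U=\infty$, an input is a non-negative Borel measure on $[0,T)$ that is finite on bounded sets. In both cases
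\begin{equation}\label{eq:x}
x_v(t)=x_0(t)+\int Y(t-s)\,dv(s),\qquad 0\le x_0\le bk\bar u,
\end{equation}
where $Y$ is the impulse response of the linear part of \eqref{eq:model}. The function $Y$ is uniformly continuous, zero on $(-\infty,0]$ and positive on $(0,\infty)$, and it tends to $0$ at infinity.

\begin{defn}[Optimal Input]
An input $v$ is \emph{safe} if $g_v\ge\lambda$ at all times. Its \emph{peak} is $\gamma(v):=\sup_t g_v(t)$. Let $\gamma^*$ be the infimum of the peaks of safe inputs. A safe input is \emph{optimal} if its peak is $\gamma^*$.
\end{defn}

Note that $\gamma^*\ge\bar g>\lambda$. We describe both responses and inputs by \emph{words}, meaning non-empty finite sequences of signs $\pm$ in which consecutive signs differ.

\begin{defn}[Alternant]
Let $v$ be safe. A \emph{maximum} is a time at which $g_v=\gamma(v)$, and a \emph{minimum} is a time at which $g_v=\lambda$. An \emph{alternant} is a sequence $t_1<\dots<t_m$ of times that are alternately maxima and minima, starting with either. Its word $\sigma$ has $\sigma_i=+$ at the maxima and $\sigma_i=-$ at the minima.
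\end{defn}

\begin{defn}[Switching Pattern]
An input $v$ \emph{follows} the word $\omega_1\cdots\omega_\ell$ on an interval $J$ if $J$ is a union of intervals $J_1<\dots<J_\ell$, which may be empty or single points, such that:
\begin{itemize}
\item if $\omega_i=-$, then $v(J_i)=0$;
\item if $\omega_i=+$ and $U<\infty$, then $v=U$ almost everywhere on $J_i$;
\item if $\omega_i=+$ and $U=\infty$, then $J_i$ has at most one point.
\end{itemize}
For $N\ge0$, $P_N$ is the set of inputs that follow $\Omega_N$ on $[0,T)$.
\end{defn}

Thus $+$ stands for a \emph{full-rate pulse}, which is an impulse of any size when $U=\infty$, and $-$ stands for a pause. An input that follows a word on $J$ also follows it on every subinterval of $J$.

\subsection*{Bounds and System Properties}

For any two inputs $v$ and $v'$, subtracting the glucose equations gives
\begin{equation}\label{eq:diff}
\frac{d}{dt}(g_v-g_{v'})=-h_v\,(g_v-g_{v'})+g_{v'}\,(x_{v'}-x_v).
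\end{equation}

\begin{lem}[Bounds]\label{lem:bounds}
Let $v$ and $v'$ be inputs.
\begin{enumerate}
\item We have $0<g_v\le\Gamma$ and $\dot g_v\le W$. Also $g_0\ge\bar g$, so the zero input is safe.
\item We have $|g_v(t)-g_{v'}(t)|\le(\Gamma/G)\max_{[0,t]}|x_v-x_{v'}|$. If $v\le v'$, then $g_v\ge g_{v'}$.
\item If $0<S<S'<\infty$ and $g_v\ge\lambda/2$ on $[0,S']$, then $v([0,S])$ is bounded by a constant independent of $v$ and $U$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from $E\le w\le W$, $h_v\ge G$ and $h_0\le\bar h$. Part 2 follows from \eqref{eq:x} and \eqref{eq:diff}. For Part 3, integrate $h_v=(w-\dot g_v)/g_v$ to get
\[
v([0,S])\int_0^{S'-S}Y\;\le\;\int_0^{S'}h_v\;\le\;\frac{2WS'}{\lambda}+\log\frac{2\bar g}{\lambda}.\qedhere
\]
\end{proof}

\begin{lem}[Compactness]\label{lem:compact}
Let $v_j$ belong to the class $P_N$ for a horizon $T_j\le T$ and a rate limit $U_j\le U$, where $T_j\to T$ and $U_j\to U$. Suppose that $g_{v_j}\ge\lambda/2$. Then a subsequence of $(g_{v_j})$ converges, locally uniformly on $[0,T)$, to $g_v$ for some $v\in P_N$.
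\end{lem}

\begin{proof}
Write $v_j$ as a sum of $N$ pulses, some of which may be zero. Pass to a subsequence along which all their endpoints converge in $[0,\infty]$. A pulse whose left endpoint tends to $T$ eventually has no effect on a given compact subset of $[0,T)$, so we discard it.

If $U<\infty$, the other pulses converge locally in $L^1$ to full-rate pulses. If $U=\infty$, Lemma \ref{lem:bounds}(3) shows that their lengths tend to $0$ and that their masses are bounded. Along a further subsequence they converge weakly to impulses. In both cases \eqref{eq:x} gives $x_{v_j}\to x_v$ locally uniformly, where $v\in P_N$ is the sum of the limits. Now apply Lemma \ref{lem:bounds}(2).
\end{proof}

Lemma \ref{lem:trunc} will reduce the infinite horizon to a finite one.

\begin{lem}[Truncation]\label{lem:trunc}
Let $T=\infty$ and $\gamma'>\bar g$. There are $0<T_0<T_1<\infty$ such that, for every input $v$:
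\begin{enumerate}
\item if $t>T_0$ and $g_v(t)>\gamma'$, then $g_v$ is strictly decreasing on $[T_0,t]$;
\item if $g_v\ge\lambda$ on $[0,T_1]$, then the input $\tilde v$ that equals $v$ on $[0,T_0)$ and vanishes afterwards is safe, and $\gamma(\tilde v)\le\max\{\gamma',\max_{[0,T_0]}g_v\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Here $h_v\ge\bar h$, so $\dot g_v\le r-\bar h(g_v-\bar g)$. Choose $T_0$ with $r<\bar h(\gamma'-\bar g)$ on $[T_0,\infty)$. Then $\dot g_v<0$ at almost every $t\ge T_0$ with $g_v(t)\ge\gamma'$. This gives Part 1, and hence the bound on $\gamma(\tilde v)$.

In Part 2 we have $g_{\tilde v}\ge g_v\ge\lambda$ on $[0,T_1]$. If $T_1\ge T_0+1$, Lemma \ref{lem:bounds}(3) bounds the mass of $\tilde v$ independently of $v$ and $T_1$. Since $Y\to0$ and $\bar h<E/\lambda$, we can choose $T_1$ so that $h_{\tilde v}<E/\lambda$ on $[T_1,\infty)$ for all such $v$. On that interval $\dot g_{\tilde v}>0$ whenever $g_{\tilde v}\le\lambda$, so $\tilde v$ is safe.
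\end{proof}

\subsection*{Sign Changes}

In this subsection $T<\infty$. We write $n=4$ for the order of the model and put
\[
(\alpha_1,\dots,\alpha_n)=(d,c,a,h_v),\qquad(\beta_1,\dots,\beta_n)=(dk,c,ab,g_{v'}),\qquad A_j(t)=\int_0^t\alpha_j .
\]
All the $\beta_j$ are positive. For a finite signed measure $f$ on $[0,T)$, define
\[
F_1(t)=\beta_1\int_{[0,t)}e^{A_1(s)-A_1(t)}\,df(s),\qquad
F_j(t)=\int_0^te^{A_j(s)-A_j(t)}\beta_j(s)F_{j-1}(s)\,ds\quad(2\le j\le n),
\]
and set $K_{v,v'}f:=F_n$. By \eqref{eq:model} and \eqref{eq:diff} we have the exact identity
\begin{equation}\label{eq:secant}
g_v-g_{v'}=K_{v,v'}(v'-v).
\end{equation}
Write $K=K_{v,v'}$. For a finite signed measure $\mu$ on $[0,T]$, define
\[
\psi_n(s)=\int_{[s,T]}e^{A_n(s)-A_n(t)}\,d\mu(t),\qquad
\psi_j(s)=\int_s^Te^{A_j(s)-A_j(t)}\beta_{j+1}(t)\psi_{j+1}(t)\,dt\quad(1\le j<n),
\]
and set $K^*\mu:=\beta_1\psi_1$. The function $\psi_n$ is left-continuous and the other $\psi_j$ are continuous. By Fubini's theorem,
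\begin{equation}\label{eq:adjoint}
\int Kf\,d\mu=\int K^*\mu\,df .
\end{equation}

Let $\sigma=\sigma_1\cdots\sigma_m$ be a word. A signed measure $f$ \emph{shows} $\sigma$ on $J$ if there are Borel sets $B_1<\dots<B_m$ in $J$ with $\sigma_if(B_i)>0$ for all $i$. A function $F$ \emph{alternates as} $\sigma$ at $t_1<\dots<t_m$ if $\sigma_iF(t_i)\ge0$ for all $i$ and no two consecutive values $F(t_i)$ are zero.

\begin{lem}[Variation Diminishing]\label{lem:vd}
Suppose that $Kf$ alternates as $\sigma$ at $t_1<\dots<t_m$.
\begin{enumerate}
\item[(a)] If $Kf(t_1)\ne0$, then $f$ shows $\sigma$ on $[0,t_m)$.
\item[(b)] If $m>n$, then $f$ shows $\sigma_{n+1}\cdots\sigma_m$ on $(t_1,t_m)$.
\end{enumerate}
Suppose that $\phi=K^*\mu$ alternates as $\omega$ at $s_1<\dots<s_\ell$, and that $\phi(s_\ell)\ne0$.
\begin{enumerate}
\item[(c)] The measure $\mu$ shows $\omega$ on $[0,T]$.
\item[(d)] If also $\phi(s_1)\ne0$ and $\psi_1(p)=\dots=\psi_n(p)=0$ for some $p<s_1$, then on $[p,T]$ the measure $\mu$ shows the word of length $\ell+n$ that ends with $\omega$.
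\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $F_j$ alternates as $\sigma$ at $t_1<\dots<t_m$. For $i\ge2$, the increment of $e^{A_j}F_j$ from $t_{i-1}$ to $t_i$ is non-zero and has sign $\sigma_i$. If $j\ge2$, it follows that $\sigma_iF_{j-1}>0$ at some point of $(t_{i-1},t_i)$. If $j=1$, it follows that $\sigma_if(B_i)>0$ for some $B_i\subset[t_{i-1},t_i)$. Each of the $n$ steps from $F_n$ to $f$ thus deletes the first letter of the word. After the first step all points lie strictly between the original $t_1$ and $t_m$. This proves (b).

For (a), note that $F_j(0)=0$. Before each step we adjoin the point $0$ with the letter $-\sigma_1$, so that no letter of $\sigma$ is lost.

Now suppose that $\psi_j$ alternates as $\omega$ at $s_1<\dots<s_\ell$, with $\psi_j(s_\ell)\ne0$. For $i<\ell$, the decrement of $e^{-A_j}\psi_j$ from $s_i$ to $s_{i+1}$ is non-zero and has sign $\omega_i$. If $j<n$, then $\omega_i\psi_{j+1}>0$ at some point of $(s_i,s_{i+1})$. Also $\omega_\ell\psi_{j+1}>0$ at some point of $(s_\ell,T)$, by the formula for $\psi_j(s_\ell)$. If $j=n$, then in the same way $\mu$ shows $\omega$, using subsets of the intervals $[s_i,s_{i+1})$ and $[s_\ell,T]$. This proves (c).

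For (d), adjoin the point $p$ before each of the $n$ steps from $\psi_1$ to $\mu$. Each time, the word gains a letter on the left.
\end{proof}

An input cannot be raised where it is at full rate, or lowered where it is zero. Lemma \ref{lem:block} expresses this in terms of words.

\begin{lem}[Blocking]\label{lem:block}
Suppose that $v$ follows $\omega$ on an interval $J$ of positive length. Then there is no input $v'$ such that $v'-v$ shows $\omega$ on $J$.
\end{lem}

\begin{proof}
Put $f=v'-v$, and let $J_1<\dots<J_\ell$ be the given partition. We may assume that the measure $\omega_jf$ is non-positive on $J_j$ for every $j$. Indeed, this can fail only if $U=\infty$, $\omega_j=+$ and $J_j$ is a point with $f(J_j)>0$. In that case we transfer the point to $J_{j-1}$ or $J_{j+1}$, one of which exists because $J$ has positive length.

Suppose that $B_1<\dots<B_\ell$ lie in $J$ and $\omega_if(B_i)>0$. Choose $j(i)$ with $\omega_if(B_i\cap J_{j(i)})>0$. Then $\omega_{j(i)}=-\omega_i$, so $j(i+1)\ne j(i)$. Hence $i\mapsto j(i)$ is a strictly increasing map of $\{1,\dots,\ell\}$ into itself. It must be the identity, which contradicts $\omega_{j(i)}=-\omega_i$.
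\end{proof}

\section{Optimal Inputs}\label{sec:opt}

We now show that optimality among all inputs is equivalent to the following condition.

\begin{defn}[Certificate]\label{def:cert}
A \emph{certificate} for a safe input $v$ is an alternant $t_1<\dots<t_m$, with word $\sigma_1\cdots\sigma_m$, such that either
\begin{enumerate}
\item[(i)] $v$ follows $\sigma_1\cdots\sigma_m$ on $[0,t_m)$, or
\item[(ii)] $m\ge5$ and $v$ follows $\sigma_5\cdots\sigma_m$ on $(t_1,t_m)$.
\end{enumerate}
We call these certificates of type (i) and type (ii). The stated interval is the \emph{window} of the certificate.
\end{defn}

\begin{lem}[Sufficiency]\label{lem:suff}
A safe input that has a certificate is optimal.
\end{lem}

\begin{proof}
If $t_m=0$, then $\gamma(v)=\bar g$ and $v$ is optimal. Otherwise, suppose that $v'$ is safe and $\gamma(v')<\gamma(v)$. We work on the horizon $t_m$ and put $v''=(1-\varepsilon)v'$.

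By \eqref{eq:secant}, $g_{v''}-g_{v'}=\varepsilon K_{v'',v'}v'$. This is positive at every $t$ with $v'([0,t))>0$. At all other times $g_{v''}=g_0>\lambda$. For small $\varepsilon>0$ we therefore have $\lambda<g_{v''}<\gamma(v)$ on $[0,t_m]$.

It follows that $K_{v,v''}(v''-v)=g_v-g_{v''}$ is non-zero and has sign $\sigma_i$ at each $t_i$. By Lemma \ref{lem:vd}(a) or (b), $v''-v$ shows on the window the word that $v$ follows there. This contradicts Lemma \ref{lem:block}.
\end{proof}

For the converse we use a Lagrange multiplier. Its switching function $K^*\mu$ may vanish on whole intervals, and this is the origin of certificates of type (ii).

\begin{lem}[Multiplier]\label{lem:mult}
Let $T<\infty$, let $v$ be safe, and let $Z\subset(0,T]$ be a non-empty compact set of maxima and minima. Put $\rho=1$ at the maxima and $\rho=-1$ at the minima. Let $K=K_{v,v'}$ for some input $v'$, and suppose that no input $v''$ satisfies $\rho\,K(v''-v)>0$ throughout $Z$. Then there is a signed measure $\mu$ on $Z$ with $\rho\mu\ge0$ such that $\phi=K^*\mu$ has the following properties:
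\begin{enumerate}
\item $\int\phi\,d(v''-v)\le0$ for every input $v''$;
\item $v$ has a certificate, with all its points in $Z$, on whose window $\phi$ has only finitely many zeros.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Part 1: the multiplier.} The maxima and the minima form disjoint compact sets, so $\rho$ is continuous on $Z$. In $C(Z)$, the convex set of all the functions $K(v''-v)$ is disjoint from the open convex cone $\{F:\rho F>0\}$. By the Hahn--Banach theorem, there is a non-zero measure $\mu$ on $Z$ with $\rho\mu\ge0$ and $\int K(v''-v)\,d\mu\le0$ for all $v''$. By \eqref{eq:adjoint} this is the first property. It implies that
\begin{equation}\label{eq:bang}
\begin{aligned}
&v=U\text{ a.e.\ on }\{\phi>0\}\text{ and }v=0\text{ a.e.\ on }\{\phi<0\}&&\text{if }U<\infty,\\
&\phi\le0\text{ and }v(\{\phi<0\})=0&&\text{if }U=\infty.
\end{aligned}
\end{equation}
Whenever $\mu$ shows a word on an interval $J$, there is an alternant in $J\cap\supp\mu$ with that word. Maxima and minima are a positive distance apart, so the lengths of such words are bounded.

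\emph{Part 2: the window.} Let $q=\max\supp\mu>0$. Near $q$ the measure $\mu$ has one sign, so $\phi$ has no zero in some interval $(q-\eta,q)$. Let $O$ be the interior of the zero set of $\phi$ in $(0,q)$, and let $p=\sup(O\cup\{0\})$. Then $p<q$, and $\phi$ vanishes identically on no open subinterval of $(p,q)$.

On each interval of $O$, differentiating the formulas for $\psi_1,\dots,\psi_{n-1}$ in turn shows that all the $\psi_j$ vanish almost everywhere. By left-continuity,
\begin{equation}\label{eq:flat}
\psi_1(p)=\dots=\psi_n(p)=0\qquad\text{if }p>0 .
\end{equation}

\emph{Part 3: the word.} Take any $L$ zeros of $\phi$ in $(p,q)$. They cut $(p,q)$ into $L+1$ open gaps. In each gap select a point at which $\phi\ne0$. If the points selected in two adjacent gaps give the same sign, select also the zero between those gaps and assign it the opposite sign. At the selected points, $\phi$ alternates as a word $\omega$ of length $\ell\ge L+1$, and its first and last values are non-zero. By Lemma \ref{lem:vd}(c), $\mu$ shows $\omega$. Thus $L$ is bounded, and $\phi$ has finitely many zeros in $(p,q)$.

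Now make this construction with all the zeros. Then $\phi$ has constant sign in each gap, and \eqref{eq:bang} shows that $v$ follows $\omega$ on $(p,q)$. The partition consists of the gaps and the selected zeros, with each unselected zero attached to an adjacent gap. When $U=\infty$, every gap has the sign $-$ and every zero is selected with the sign $+$, as required.

\emph{Part 4: the certificate.} Suppose that $p>0$. By \eqref{eq:flat} and Lemma \ref{lem:vd}(d), there is an alternant $t_1<\dots<t_{\ell+n}$ in $Z\cap[p,q]$ whose word ends with $\omega$. Since $(t_1,t_{\ell+n})\subset(p,q)$, it is a certificate of type (ii).

Suppose that $p=0$. If $v$ has an atom at $0$, then $U=\infty$ and $\phi(0)=0$. In that case we also select the point $0$, and prefix $+$ to $\omega$. With or without an atom, $v$ now follows $\omega$ on $[0,q)$. By Lemma \ref{lem:vd}(c), there is an alternant in $Z\cap[0,q]$ with word $\omega$. It is a certificate of type (i).
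\end{proof}

Lemmas \ref{lem:suff} and \ref{lem:mult} lead to the main result.

\begin{thm}[Arbitrary Inputs]\label{thm:main}
A safe input is optimal if and only if it has a certificate.
\end{thm}

\begin{proof}
Sufficiency is Lemma \ref{lem:suff}. Let $v$ be optimal. If $\gamma(v)=\bar g$, the single maximum $t_1=0$ is a certificate with empty window. So assume that $\gamma(v)>\bar g$.

First let $T<\infty$. Let $Z\subset(0,T]$ be the set of all maxima and minima, and let $K=K_{v,v}$. Suppose that $\rho\,K(v''-v)>0$ on $Z$ for some input $v''$, and put $v_\varepsilon=v+\varepsilon(v''-v)$. By \eqref{eq:secant} and Lemma \ref{lem:bounds}(2),
\[
g_{v_\varepsilon}=g_v-\varepsilon K_{v,v_\varepsilon}(v''-v)=g_v-\varepsilon K(v''-v)+o(\varepsilon)
\]
uniformly on $[0,T]$. For small $\varepsilon>0$, the response is lowered on a fixed neighbourhood of the maxima and raised on a fixed neighbourhood of the minima. Off the first neighbourhood $g_v$ is bounded away from $\gamma(v)$, and off the second it is bounded away from $\lambda$. Hence $\lambda<g_{v_\varepsilon}<\gamma(v)$ on $[0,T]$, which contradicts optimality. So Lemma \ref{lem:mult} applies and gives a certificate.

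Now let $T=\infty$. Apply Lemma \ref{lem:trunc} with $\bar g<\gamma'<\gamma(v)$. By Part 1 of that lemma, the peak of $g_v$ is attained in $[0,T_0]$. By Part 2, a better safe input on the horizon $T_1$ would give a better safe input on $[0,\infty)$. Thus $v$ is optimal on the horizon $T_1$, and so it has a certificate.
\end{proof}

The optimal input need not be unique. When the rate is limited, however, it is determined on a window.

\begin{cor}[Uniqueness on a Window]\label{cor:unique}
Let $U<\infty$ and $\gamma^*>\bar g$, and let $v$ be optimal. Among its certificates with the fewest points choose one, of type (ii) if possible. Then every optimal input equals $v$ almost everywhere on the window $J$ of this certificate.
\end{cor}

\begin{proof}
Let $v'$ be optimal. Work on the horizon $t_m$, with $Z=\{t_1,\dots,t_m\}$ and $K=K_{v,v'}$. By Lemmas \ref{lem:vd} and \ref{lem:block}, the hypothesis of Lemma \ref{lem:mult} holds. By our choice, the certificate supplied by that lemma uses all of $Z$, and its window contains $J$. Hence $\phi\ne0$ almost everywhere on $J$. Since $\lambda\le g_{v'}\le\gamma^*$,
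\[
0\le\int(g_v-g_{v'})\,d\mu=\int\phi\,(v'-v)\,dt .
\]
The last integrand is non-positive by \eqref{eq:bang}, so it vanishes almost everywhere.
\end{proof}

Corollary \ref{cor:single} decides when the rectangular pulses of \citet{tsg17} and \citet{ts17} can be improved on by some other input.

\begin{cor}[Single Pulse]\label{cor:single}
Let $v=\hat u\chi_{[t',t'+\tau]}$ be safe, where $0<\hat u\le U$, $0<t'<t'+\tau<T$ and $\gamma(v)>\bar g$.
\begin{enumerate}
\item If $\hat u<U$, then $v$ is optimal if and only if it has an alternant with word $-+-+-$ and $t_1\ge t'+\tau$.
\item If $\hat u=U<\infty$, then $v$ is optimal if and only if it has a maximum between two minima, or a minimum followed by a maximum that is no later than $t'+\tau$.
\end{enumerate}
\end{cor}

\begin{proof}
Each of the stated configurations is a certificate. Conversely, take a certificate. It is not a single maximum, since $v=0$ near time $0$. So it contains a minimum, and every minimum is later than $t'$.

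If $\hat u<U$, the window meets the pulse in a null set. The certificate is therefore of type (ii), with $t_1\ge t'+\tau$. Since $v=0$ on the window, $\sigma_i=-$ for some $i\ge5$. Then $t_{i-4},\dots,t_i$ is the required alternant.

If $\hat u=U$ and the word does not contain $-+-$, then the certificate is of type (i), and its word is $-$, $+-$, $-+$ or $+-+$. The first two would force $t_m\le t'$, which is impossible. The last two force $t_m\le t'+\tau$.
\end{proof}

\begin{rem}
The two shapes in Theorem 20 of \citet{tsg17} thus play different roles. A maximum between two minima certifies that a pulse is optimal among all inputs of no greater height. A minimum between two maxima does not in general do so. The next section shows that it reflects the limit on the number of pulses. The situation studied by \citet{good15,good18} corresponds to $U=\infty$ and a certificate of type (i) with word $+-$.
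\end{rem}

\section{Multiple Pulses}\label{sec:mult}

We now minimise the peak over $P_N$. The pulses have height $U$ and free durations or, if $U=\infty$, they are impulses of free sizes. This differs from \citet{tsg17}, where the duration is fixed and the height varies. By Theorem \ref{thm:main}, full-rate pulses are the ones that occur on the window of an optimal input.

\begin{defn}[Excursions]
Let $\gamma>\lambda$. An input $v$, safe or not, makes $M$ \emph{excursions above} $\gamma$ if there are $M$ times at which $g_v>\gamma$, and between any two consecutive ones there is a time at which $g_v\le\lambda$. Let $M(\gamma)\in\{0,1,\dots,\infty\}$ be the supremum of such $M$ over all inputs.
\end{defn}

The following lower bound is of de la Vall\'ee Poussin type. It develops the crossing argument of \citet[Theorem 23]{tsg17}, with an arbitrary comparison input.

\begin{lem}\label{lem:lower}
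If some input $v'$ makes $N+1$ excursions above $\gamma$, then every safe $v\in P_N$ has $\gamma(v)>\gamma$.
\end{lem}

\begin{proof}
Suppose that $\lambda\le g_v\le\gamma$. At the $2N+1$ times given by the excursions, $g_v-g_{v'}$ alternates as $\Omega_N$, and its first value is non-zero. By \eqref{eq:secant} and Lemma \ref{lem:vd}(a), $v'-v$ shows $\Omega_N$. This contradicts Lemma \ref{lem:block}.
\end{proof}

The set $P_N$ is not convex, but Brouwer's theorem applies to it. This follows from Markov's moment theorem \citep{krei77}, whose short proof we recall.

\begin{lem}[Markov]\label{lem:markov}
Let $T,U<\infty$. With the $L^1$ metric, $P_N$ is homeomorphic to a compact convex subset of $\mathbb R^{2N}$.
\end{lem}

\begin{proof}
We may assume that $N\ge1$. The set $P_N$ is compact, being a continuous image of the simplex of switching times. Let $\mathcal M(v)=\bigl(\int t^jv\,dt\bigr)_{0\le j<2N}$, and let $D$ be the image of the set of all inputs. Then $D$ is convex, has non-empty interior, and is compact by weak-$*$ compactness. It suffices to show that $\mathcal M:P_N\to D$ is bijective.

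Let $v,v'\in P_N$ be distinct. By Lemma \ref{lem:block}, the step function $v'-v$ shows neither $\Omega_N$ nor $-\Omega_N$. So it changes sign at most $2N-1$ times. A polynomial of degree less than $2N$ with the same sign changes has non-zero integral against it. Hence $\mathcal M(v)\ne\mathcal M(v')$.

Let $\xi$ be interior to $D$, and let $v$ minimise $\int t^{2N}v\,dt$ among the inputs with $\mathcal M(v)=\xi$. The set of vectors of the first $2N+1$ moments has a supporting hyperplane at the corresponding point. This hyperplane is not vertical, because $\xi$ is interior. So $v$ minimises $\int\pi v\,dt$ over all inputs, for some monic polynomial $\pi$ of degree $2N$. Hence $v=U\chi_{\{\pi<0\}}\in P_N$. The compact set $\mathcal M(P_N)$ thus contains the interior of $D$, and so equals $D$.
\end{proof}

Lemma \ref{lem:fixed} is the main step. For each input in $P_N$ we widen a given range just enough that at most $N$ excursions leave it. A fixed point argument then produces an input whose response does not leave its widened range at all.

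\begin{lem}[Widened Range]\label{lem:fixed}
Let $T,U<\infty$ and $\varepsilon>0$. Suppose that $\lambda^\circ<\gamma^\circ$ and that some input $v^\circ$ has $\lambda^\circ\le g_{v^\circ}\le\gamma^\circ$. Then there are $v\in P_N$ and $\theta\ge0$ such that
\begin{equation}\label{eq:wide}
\lambda^\circ-\varepsilon\theta\le g_v\le\gamma^\circ+\theta
\end{equation}
and, if $\theta>0$, the two bounds are attained alternately at $2N+1$ times, starting with the upper bound.
\end{lem}

\begin{proof}
For $v\in P_N$, let $\theta(v)$ be the positive part of
\[
\max_{0\le t_1\le\dots\le t_{2N+1}\le T}\ \min\Bigl\{\min_{i\text{ odd}}\bigl(g_v(t_i)-\gamma^\circ\bigr),\ \min_{i\text{ even}}\frac{\lambda^\circ-g_v(t_i)}{\varepsilon}\Bigr\},
\]
and put
\[
\Delta_v=\bigl(g_v-\gamma^\circ-\theta(v)\bigr)_+-\bigl(\lambda^\circ-\varepsilon\theta(v)-g_v\bigr)_+ .
\]
Both $\theta(v)$ and $\Delta_v\in C[0,T]$ depend continuously on $v$. By the definition of $\theta(v)$,
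\begin{equation}\label{eq:noshow}
\Delta_v\,dt\ \text{ does not show the word }-\Omega_N .
\end{equation}
If $\Delta_v\equiv0$ for some $v$, then \eqref{eq:wide} holds with $\theta=\theta(v)$. If moreover $\theta>0$, the bounds are attained at the maximising times $t_i$, which are then distinct. So we suppose that $\Delta_v\not\equiv0$ for every $v\in P_N$, and derive a contradiction.

\emph{Part 1: a direction of improvement.} By compactness, $\delta:=\min_{v\in P_N}\int\Delta_v^2\,dt$ is positive. Put $\phi_v=K_{v,v^\circ}^*(\Delta_v\,dt)$. Since $\lambda^\circ\le g_{v^\circ}\le\gamma^\circ$, equations \eqref{eq:secant} and \eqref{eq:adjoint} give
\[
\int\phi_v\,(v^\circ-v)\,dt=\int\Delta_v\,(g_v-g_{v^\circ})\,dt\ge\int\Delta_v^2\,dt\ge\delta .
\]
The map $v\mapsto\phi_v$ is continuous from $P_N$ to $C[0,T]$, so its image is equicontinuous. We may therefore fix $L$ so large that the Bernstein polynomials
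\[
\pi_v(t)=\sum_{i=0}^L\phi_v\Bigl(\frac{iT}{L}\Bigr)\binom Li\Bigl(\frac tT\Bigr)^i\Bigl(1-\frac tT\Bigr)^{L-i}
\]
satisfy $\|\pi_v-\phi_v\|_\infty<\delta/(UT)$ for all $v\in P_N$. Then
\begin{equation}\label{eq:descent}
\int\pi_v\,(v^\circ-v)\,dt>0\qquad\text{for all }v\in P_N .
\end{equation}
In particular, no $\pi_v$ is the zero polynomial. Define $\Phi(v)=U\chi_{\{\pi_v>0\}}$.

\emph{Part 2: $\Phi$ maps $P_N$ into itself.} If $\Phi(v)\notin P_N$, then $\pi_v$ takes non-zero values with the signs $-\Omega_N$ at $2N+1$ increasing points of $(0,T)$. The substitution $X=t/(T-t)$ shows that the polynomial
\[
Q(X)=\sum_{i=0}^L\phi_v(iT/L)\binom LiX^i
\]
does the same on $(0,\infty)$. For small $\eta>0$, the polynomial $XQ(X)-\eta(1+X^{L+2})$ then has at least $2N+2$ positive zeros. By Descartes' rule its coefficients change sign at least $2N+2$ times. The first and last coefficients are negative, so the values $\phi_v(iT/L)$ contain a subsequence of non-zero terms with the signs $-\Omega_N$. By Lemma \ref{lem:vd}(c), this contradicts \eqref{eq:noshow}.

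\emph{Part 3: the fixed point.} The polynomial $\pi_v$ depends continuously on $v$ and has finitely many zeros. So $\Phi$ is continuous in $L^1$, by dominated convergence. By Lemma \ref{lem:markov} and Brouwer's theorem, $\Phi(v)=v$ for some $v\in P_N$. For this input $\pi_v\,(v^\circ-v)\le0$ almost everywhere, since $0\le v^\circ\le U$. This contradicts \eqref{eq:descent}.
\end{proof}

\begin{thm}[Multiple Pulses]\label{thm:pulses}
For every $N\ge0$ there is a safe $v\in P_N$ with at least one of the following properties:
\begin{enumerate}
\item[(A)] $v$ has a certificate, that is, $v$ is optimal among all inputs;
\item[(B)] $v$ has an alternant consisting of $N+1$ maxima and $N$ minima.
\end{enumerate}
Every safe $v\in P_N$ with either property has the least peak among the safe inputs in $P_N$.
\end{thm}

\begin{proof}
The last assertion is clear for (A). For (B) it follows from Lemma \ref{lem:lower}, since $v$ makes $N+1$ excursions above every level in $(\lambda,\gamma(v))$. It remains to prove existence.

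\emph{Part 1: $T<\infty$.} For each $j$ there is an input $v_j^\circ$, bounded by a finite $U_j\le U$ with $U_j\to U$, such that
\[
\lambda-1/j\le g_{v_j^\circ}\le\gamma^*+1/j .
\]
If $U<\infty$, take $U_j=U$ and a nearly optimal input. If $U=\infty$, take a nearly optimal input and spread its mass uniformly over each cell of a fine partition of $[0,T)$. This changes the response arbitrarily little, by \eqref{eq:x} and Lemma \ref{lem:bounds}(2).

Apply Lemma \ref{lem:fixed} with the rate limit $U_j$ and $\varepsilon=1/j$. We obtain $N$-pulse inputs $v_j$ and numbers $\theta_j\ge0$ with
\[
\lambda-(1+\theta_j)/j\le g_{v_j}\le\gamma^*+1/j+\theta_j .
\]
The $\theta_j$ are bounded, because the upper bound is attained when $\theta_j>0$ and $g_{v_j}\le\Gamma$. By Lemma \ref{lem:compact} we may assume that $\theta_j\to\theta$ and that $g_{v_j}\to g_v$ locally uniformly on $[0,T)$, with $v\in P_N$. By continuity, $\lambda\le g_v\le\gamma^*+\theta$ on $[0,T]$. If $\theta=0$, then (A) holds.

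If $\theta>0$, we may assume that the $2N+1$ times given by Lemma \ref{lem:fixed} converge, to $t_1\le\dots\le t_{2N+1}$. When $N\ge1$, the bound $\dot g_{v_j}\le W$ gives $t_{2N+1}-t_{2N}\ge(\gamma^*-\lambda)/W$. So only $t_{2N+1}$ can equal $T$. At each $t_i<T$ we have $g_v(t_i)=\gamma^*+\theta$ for odd $i$, and $g_v(t_i)=\lambda$ for even $i$. If $t_{2N+1}=T$, the same derivative bound gives $g_v(t)\ge\gamma^*+\theta-W(T-t)$ for $t<T$, so again $g_v(t_{2N+1})=\gamma^*+\theta$. Consecutive values differ, so the $t_i$ are distinct and (B) holds.

\emph{Part 2: $T=\infty$.} Let $v_j$ be the input given by Part 1 for the horizon $j$, and let $\gamma_j$ be its peak on $[0,j]$. As $\gamma_j$ is the least peak of a safe $N$-pulse input on that horizon, it is non-decreasing in $j$. If $\gamma_j\le\gamma^*$ for all $j$, then Lemma \ref{lem:compact} gives an input with property (A).

Otherwise there is $\gamma'$ with $\gamma^*<\gamma'<\gamma_j$ for all large $j$. For these $j$, the input $v_j$ is not optimal among all inputs on its horizon, so it has property (B) there. Apply Lemma \ref{lem:trunc}, and take such a $j$ with $j\ge T_1$. All the maxima of $g_{v_j}$ lie in $[0,T_0]$, and hence so does the alternant. The truncation of $v_j$ at $T_0$ belongs to $P_N$, is safe, and has the same peak and the same alternant.
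\end{proof}

Theorem \ref{thm:pulses} concerns some best $N$-pulse input, and makes no claim that every one satisfies (A) or (B). This is enough to count the pulses exactly.

\begin{thm}[Number of Pulses]\label{thm:count}
Let $\gamma\ge\gamma^*$. There is an input $v\in P_N$ with $\lambda\le g_v\le\gamma$ at all times if and only if $N\ge M(\gamma)$.
\end{thm}

\begin{proof}
If $N<M(\gamma)$, there is no such input by Lemma \ref{lem:lower}. Let $N\ge M(\gamma)$, and take $v$ from Theorem \ref{thm:pulses}. If $\gamma(v)>\gamma$, then $v$ is not optimal, so it has property (B). It then makes $N+1>M(\gamma)$ excursions above $\gamma$, which is impossible.
\end{proof}

\citet[Lemma 25]{tsg17} state without proof that, on a bounded interval, additional pulses eventually stop lowering the peak. Corollary \ref{cor:finite} proves this for full-rate pulses and gives the exact threshold. It also shows that no other input then does better.

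\begin{cor}[Finitely Many Pulses]\label{cor:finite}
Suppose that $T<\infty$ or $\gamma^*>\bar g$. Then some optimal input consists of finitely many full-rate pulses, and the least possible number is $M(\gamma^*)$. Moreover,
\begin{align}
M(\gamma^*)&\le1+\frac{WT}{\gamma^*-\lambda}&&\text{if }T<\infty,\label{eq:count1}\\
M(\gamma^*)&\le\frac{1}{\gamma^*-\bar g}\int_0^Tr(t)\,dt&&\text{if }\underline u=\bar u\text{ and }\gamma^*>\bar g.\label{eq:count2}
\end{align}
\end{cor}

\begin{proof}
A rise from $\lambda$ to $\gamma^*$ takes time at least $(\gamma^*-\lambda)/W$, which gives \eqref{eq:count1}. If $T=\infty$, Lemma \ref{lem:trunc}(1) with $\gamma'=\gamma^*$ shows that the times of the excursions can be taken in $[0,T_0]$. So $M(\gamma^*)$ is finite in both cases, and Theorem \ref{thm:count} applies.

For \eqref{eq:count2}, consider for each excursion the interval from the last preceding time at which $g_v=\bar g$ up to the time of the excursion. These intervals are disjoint. On each of them $g_v$ rises by more than $\gamma^*-\bar g$, while $\dot g_v\le r-\bar h(g_v-\bar g)\le r$.
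\end{proof}

\section{Other Models}\label{sec:other}

Let $T,U<\infty$ and $n\ge2$. Consider a cascade with a fixed initial state,
\begin{equation}\label{eq:cascade}
\dot\xi_1=R_1(t,\xi_1)+\kappa v,\qquad\dot\xi_j=R_j(t,\xi_j,\xi_{j-1})\quad(2\le j\le n),\qquad g=\xi_n,
\end{equation}
where $\kappa>0$, and put $\bar g=g(0)$. We assume that:
\begin{itemize}
\item all trajectories exist on $[0,T]$ and remain in one compact box;
\item on this box the $R_j$ are measurable in $t$, continuously differentiable in the states, and bounded together with these derivatives;
\item $\partial R_j/\partial\xi_{j-1}$ is positive for $1<j<n$ and negative for $j=n$;
\item $g_0>\lambda$ on $[0,T]$.
\end{itemize}

\begin{thm}[Cascades]
For the system \eqref{eq:cascade}, replace condition (ii) of Definition \ref{def:cert} by the condition that $m>n$ and $v$ follows $\sigma_{n+1}\cdots\sigma_m$ on $(t_1,t_m)$. Then Theorems \ref{thm:main}, \ref{thm:pulses} and \ref{thm:count} and Corollary \ref{cor:unique} hold, as does \eqref{eq:count1} with $W=\sup|R_n|$.
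\end{thm}

\begin{proof}
Let $\xi$ and $\xi'$ be the trajectories for $v$ and $v'$. Put $F_j=\xi_j'-\xi_j$ for $j<n$, and $F_n=g_v-g_{v'}$. Let $\alpha_j$ be the average of $-\partial R_j/\partial\xi_j$ over the segment from $\xi(t)$ to $\xi'(t)$. Let $\beta_1=\kappa$, and for $j\ge2$ let $\beta_j$ be the average of $|\partial R_j/\partial\xi_{j-1}|$ over the same segment. Then \eqref{eq:secant} holds, with bounded $\alpha_j$ and bounded positive $\beta_j$. This is all that Lemmas \ref{lem:vd} and \ref{lem:mult} require.

By Gronwall's inequality, the trajectory depends continuously, in the uniform norm, on $v\in L^1$. By dominated convergence, the uniformly bounded coefficients $\alpha_j$ and $\beta_j$ depend continuously, in $L^1$, on $(v,v')$. Hence $K_{v,v'}f$ and $K^*_{v,v'}(f\,dt)$ depend continuously, in the uniform norm, on $v,v',f\in L^1$. Also, the compactness of $P_N$ in $L^1$ replaces Lemma \ref{lem:compact}.

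For $T,U<\infty$, the only other properties of the model used in the proofs are the uniform boundedness of $g_v$, the bound $\dot g_v\le W$, and the inequality $g_0>\lambda$. All three hold by assumption.
\end{proof}

This covers time-varying insulin sensitivity and saturating absorption or clearance. With $n=3$, it also covers the Magdelaine model considered by \citet{tsm22}, without their constraint on the total dose.

\section{Example}\label{sec:ex}

Exact examples for \eqref{eq:model} can be obtained by prescribing the response and solving for the meal. Let $T=\infty$, and fix $t',\tau>0$, a level $\gamma>\bar g$ and a word $\sigma$ of length five. Put $t_i=t'+\tau+i$ for $0\le i\le6$. Let $g$ be the continuous function that equals $\bar g$ outside $(t_0,t_6)$ and is linear on each $[t_i,t_{i+1}]$, with $g(t_i)=\gamma$ if $\sigma_i=+$ and $g(t_i)=\lambda$ if $\sigma_i=-$. For $v=\hat u\chi_{[t',t'+\tau]}$, define
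\[
r=\dot g+h_vg-E .
\]
Outside $[t_0,t_6]$ we have $r=(h_v-\bar h)\bar g$, which is non-negative and tends to $0$. On $[t_0,t_6]$ we have $r\ge h_v\lambda-E-(\gamma-\lambda)$, which is non-negative once $\hat u$ is large. For such $\hat u$ the meal $r$ satisfies our assumptions, and $g_v=g$. Take any $U>\hat u$.

If $\sigma$ is $-+-+-$, then $v$ is optimal by Corollary \ref{cor:single}, and its only certificate is of type (ii), with five points. So type (ii) cannot be omitted from Theorem \ref{thm:main}, and the number of additional extrema cannot be raised from four.

If $\sigma$ is $+-+-+$, then the response has both of the shapes in Theorem 20 of \citet{tsg17}. No safe rectangular pulse $v'$, of any height or duration, has a lower peak. Otherwise, by Lemma \ref{lem:vd}(a), the difference $v'-v$ of two rectangular pulses would show a word of length five. Nevertheless, $v$ is not optimal by Corollary \ref{cor:single}, and by Corollary \ref{cor:finite} finitely many full-rate pulses do strictly better. Since $v$ follows $\sigma_4$ on $(t_1,t_4)$, this example also shows that the number four cannot be lowered to three.

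\section{Conclusions}

Whether an insulin input to the Bergman minimal model can be improved on is decided by its switching pattern and by the positions of the extrema of its response. The model parameters do not enter the test. The optimal peak is attained by finitely many full-rate pulses, except possibly when $T=\infty$ and $\gamma^*=\bar g$, and the number required equals a maximal number of excursions.

Several cases are not covered. We have not characterised the best input within the class of $N$ pulses of a fixed positive duration and free heights. We have not treated a constraint on the total dose, or a reduction of the basal rate on an infinite horizon. Finally, models in which insulin acts through parallel pathways, such as the Hovorka model, are not of the form \eqref{eq:cascade} and would need a substitute for Lemma \ref{lem:vd}.

\end{document}
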